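# Estimation of a density from data with small measurement errors and a few exact observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bott, Devroye and Kohler (2013) proved that no density estimate is universally $L_1$-consistent if the measurement errors are only known to vanish on average. We ask what changes when a fixed number $k$ of exact observations is available as well. Neither source of data alone admits a useful distribution-free error bound.

We show that together they do. There is an estimate whose expected $L_1$ error is asymptotically at most $c/\sqrt k$ for every density, in every dimension and for all such errors, where $c$ is an absolute constant. This order is optimal. If instead $k$ randomly chosen data points are measured again without error, the optimal order is $1/k$. The first result rests on an oracle inequality, in $L_1$ and in Hellinger distance, for selecting one term of an arbitrary martingale of densities, for instance the resolution of a histogram. Its remainder term does not depend on the number of candidates, although their Vapnik-Chervonenkis and metric dimensions can be arbitrarily large.

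*AMS classification:* Primary 62G07; secondary 62G20, 60G42.

*Key words and phrases:* Density estimation, $L_1$ error, martingales, measurement errors, oracle inequality, validation data.

## 1 Introduction

Let $X_1,X_2,\dots$ be independent $\mathbb R^d$-valued random variables with a common density $f$. Suppose that in place of $X_1,\dots,X_n$ we see random vectors $\bar X_{1,n},\dots,\bar X_{n,n}$, about which we know only that

$$\delta_n=\mathbf E\Big\{\frac1n\sum_{i=1}^n\min\{1,|X_i-\bar X_{i,n}|\}\Big\}\to0\quad(n\to\infty).\tag{1}$$

Here $|\cdot|$ is the $\ell_1$ norm on $\mathbb R^d$. The errors may be biased, dependent, or chosen after inspection of the sample, and $\delta_n$ is unknown. An example is a sample from a simulation model whose output distribution converges weakly to the true one at an unknown speed.

This model is due to Bott, Devroye and Kohler (2013), who take $d=1$ and assume that the average error tends to zero almost surely, which implies (1). They show that the kernel estimate remains $L_1$-consistent if the errors are small compared with the bandwidth, or if they are independent additive noise. In general, however, no estimate is consistent for all densities. The data do not reveal at which scale the fine structure of $f$ ends and the structure created by the errors begins.

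A usual remedy for measurement errors is to collect some expensive exact measurements (cf., e.g., Carroll et al. (2006)). So let $Z_1,\dots,Z_k$ be independent with density $f$, and independent of all $X_i$ and $\bar X_{i,n}$. How large must $k$ be for a prescribed accuracy? Set

$$R(k)=\inf_{(f_n)}\ \sup\ \limsup_{n\to\infty}\mathbf E\int|f_n(x)-f(x)|\,dx .$$

The infimum is over all sequences of possibly randomized estimates which are densities and are based on $\bar X_{1,n},\dots,\bar X_{n,n},Z_1,\dots,Z_k$. The supremum is over all densities $f$ and all errors satisfying (1).

One might expect $R(k)$ to stay bounded away from zero. From $Z_1,\dots,Z_k$ alone, the worst-case expected $L_1$ error is at least one for every $k$ (cf. Chapter 4 in Devroye and Györfi (1985)). From the inexact data alone we will find $R(0)=2$, the largest possible value. Nevertheless, our main result is

$$\frac1{6\sqrt k}\le R(k)\le\frac{c}{\sqrt k}\qquad(k\ge1)\tag{2}$$

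with an absolute constant $c$. Thus accuracy $\epsilon$ takes of the order of $\epsilon^{-2}$ exact observations, whatever the density and the dimension. The same order is needed to detect a bias $\epsilon$ in a coin.

We compute histograms $g_0,\dots,g_m$ of the inexact data at finer and finer resolutions and use the exact data to select one of them. The minimum distance method of Yatracos (1985) and Devroye and Lugosi (2001) selects an index $J$ with

$$\mathbf E\int|g_J-f|\le3\min_j\int|g_j-f|+C\sqrt{\frac{\log (m+1)}{k}},\tag{3}$$

and the tests of Le Cam (1973) and Birgé (2006) give analogous bounds in Hellinger distance. These bounds say nothing about $R(k)$, because $m$ has to tend to infinity while $k$ is fixed. Weighting the candidates replaces $m$ by the resolution that $f$ requires, which is unbounded over $f$. The logarithm can also be replaced by a Vapnik-Chervonenkis or metric dimension, but these are unbounded here too (Remark 1).

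We prove that, at the price of a larger leading constant, the logarithm can be removed whenever $g_0,\dots,g_m$ is a martingale, as nested histograms are. To our knowledge neither this inequality nor the fact that $R(k)\to0$ was known. The key step is a lower bound for the integral of a maximum of weighted martingale increments. The closest result we know is that of Latała (2014): the successive products of independent, identically distributed, nonnegative and nondegenerate factors with mean one are equivalent in $L_1$ to the unit vector basis of $\ell_1$. His proof uses independence, whereas our martingales are arbitrary.

Section 2 states the main results, including the case where exact values of $k$ of the data points themselves are observed. Section 3 applies them to kernel estimates and to rates of convergence. The theorems are proven in Section 4.

## 2 Main results

Let $(\mathcal X,\mathcal A,\lambda)$ be a measure space and let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_m\subseteq\mathcal A$ be $\sigma$-fields, with $\lambda$ $\sigma$-finite on $\mathcal F_0$. Write $\|u\|=\int|u|\,d\lambda$, and let $\Pi_j$ be the conditional expectation given $\mathcal F_j$ with respect to $\lambda$. Integrable functions $u_0,\dots,u_m$ form a *martingale* if $u_j=\Pi_ju_m$ for all $j$. The Hellinger distance of two densities is $H(f,g)=(\int(\sqrt f-\sqrt g)^2d\lambda)^{1/2}$. Throughout, $c=2^{26}$.

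**Theorem 1.** *Let $g_0,\dots,g_m$ be a martingale of densities, let $k\ge1$, and let $\rho$ be either the $L_1$ distance or the Hellinger distance. There is a measurable rule $J=J(Z_1,\dots,Z_k)\in\{0,\dots,m\}$ such that for every density $f$ and independent $Z_1,\dots,Z_k$ with density $f$,*

$$\mathbf E\,\rho(g_J,f)\le c\Big(\min_j\rho(g_j,f)+\frac1{\sqrt k}\Big)\tag{4}$$

*and, for all $x\ge0$,*

$$\mathbf P\Big\{\rho(g_J,f)>c\Big(\min_j\rho(g_j,f)+\sqrt{\frac{1+x}k}\Big)\Big\}\le e^{-x}.\tag{5}$$

**Remark 1.** Let $\sigma_1,\sigma_2,\dots$ be the Rademacher functions on $[0,1]$ and let $g_j=\prod_{l\le j}(1+\sigma_l/2)$. All $L_1$ distances between different terms of this martingale lie in $[1/2,2]$, so its packing numbers at a fixed scale equal $m+1$. The sets $\{g_j>g_{j-1}\}=\{\sigma_j=1\}$, which belong to the Yatracos class, shatter $\lfloor\log_2m\rfloor$ points. Hence bounds in terms of these dimensions do not give Theorem 1.

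We return to data with measurement errors. Let $U$ be uniform on $[0,1)^d$ and independent of all data. Let $\mathcal F_j$ be generated by the cubes $U+2^{-j}(z+[0,1)^d)$, $z\in\mathbb Z^d$, and let $A_j(x)$ be the cube containing $x$. For fixed $U$ and fixed data, the histograms

$$g_{n,j}(x)=\frac{2^{jd}}n\sum_{i=1}^n1_{A_j(x)}(\bar X_{i,n})\qquad(j=0,\dots,n)$$

form a martingale with respect to the Lebesgue measure. We apply the $L_1$ rule of Theorem 1 to this martingale and set $f_n=g_{n,J}$. The corresponding histograms of the unobserved $X_1,\dots,X_n$ are denoted by $g^*_{n,j}$.

**Theorem 2.** *For all $d,n,k\ge1$, all densities $f$ and arbitrary measurement errors,*

$$\mathbf E\|f_n-f\|\le c\min_{0\le j\le n}\Big(\mathbf E\|g^*_{n,j}-f\|+2^{j+1}\delta_n\Big)+\frac c{\sqrt k}.\tag{6}$$

*In particular, (1) implies*

$$\limsup_{n\to\infty}\mathbf E\|f_n-f\|\le\frac c{\sqrt k}.$$

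By convexity, averaging $f_n$ over $U$ gives a nonrandomized estimate with the same bounds.

The order $1/\sqrt k$ cannot be improved, even under a much stronger assumption than (1). Call the errors *uniformly small* if $\max_i|X_i-\bar X_{i,n}|$ is bounded by a deterministic sequence tending to zero. For a given sequence of estimates $(f_n)$, let $R^*$ be the supremum of $\limsup_n\mathbf E\|f_n-f\|$ over all densities and all uniformly small errors.

**Theorem 3.** *Every sequence of density estimates based on $\bar X_{1,n},\dots,\bar X_{n,n}$ and $Z_1,\dots,Z_k$ satisfies $R^*\ge1/(6\sqrt k)$ if $k\ge1$, and $R^*=2$ if $k=0$.*

Theorems 2 and 3 prove (2).

So far the exact observations were unrelated to the inexact ones. Sometimes one can instead measure some of the original items again. (For a recent use of such audit samples in fitting a parametrized distribution, see Farahi and Vashistha (2026).) Let $I_1,\dots,I_k$ be independent and uniform on $\{1,\dots,n\}$, and independent of the data and of $U$. In place of $Z_1,\dots,Z_k$ we now observe the pairs $(I_l,X_{I_l})$. Set

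$$\Delta_n=\max_{1\le l\le k}\min\{1,|X_{I_l}-\bar X_{I_l,n}|\},\qquad m_n=\Big\lfloor\frac{\log_2n}{2d}\Big\rfloor,$$

and let $J'$ be the largest $j\in\{0,\dots,m_n\}$ with $4^j\Delta_n\le1$.

**Theorem 4.** *Let $k\ge1$. For all densities $f$ and all errors satisfying (1),*

$$\limsup_{n\to\infty}\mathbf E\|g_{n,J'}-f\|\le\frac2{k+1}.$$

*Conversely, every sequence of density estimates based on $\bar X_{1,n},\dots,\bar X_{n,n}$ and $(I_l,X_{I_l})_{l\le k}$ satisfies $R^*\ge\dfrac1{e(k+1)}$.*

In the worst case, therefore, $k$ repeated measurements are worth about $k^2$ independent exact observations.

**Remark 2.** The constant $c$ has not been optimized and is far too large for numerical use. We do not know whether the leading factor 3 of (3) is compatible with a remainder that is free of $m$. The sample size $n$ at which the limits in Theorems 2 and 4 take effect necessarily depends on $f$ and on the errors.

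## 3 Choice of the bandwidth and rates of convergence

For a density $K$ on $\mathbb R^d$, let $K_h(x)=h^{-d}K(x/h)$ and

$$f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-\bar X_{i,n}).$$

Bott, Devroye and Kohler (2013) point out that a bandwidth making this estimate consistent always exists, but that it depends on the unobserved sample. For exact data, Devroye and Lugosi (1997) select $h$ from $k$ held-out points with a remainder of order $\sqrt{\log(n)/k}$. Felber, Kohler and Krzyżak (2015) study a data-driven bandwidth under a bound on the maximal measurement error.

The following choice needs no such bound, and $k$ need not grow with $n$. With $f_n$ as in Theorem 2, let $\hat h$ minimize $\|f_{n,h}-f_n\|$ over $h\in\{1,2^{-1},\dots,2^{-n}\}$.

**Corollary 1.** *For all densities $K$ and $f$ and all errors satisfying (1),*

$$\limsup_{n\to\infty}\mathbf E\|f_{n,\hat h}-f\|\le\frac{2c}{\sqrt k}.$$

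**Proof.** Fix $h=2^{-j}$. For $n\ge j$, the definition of $\hat h$ and the triangle inequality give

$$\|f_{n,\hat h}-f\|\le\|f_{n,h}-f\|+2\|f_n-f\|.$$

Let $f^*_{n,h}$ be the kernel estimate based on $X_1,\dots,X_n$. The function $y\mapsto\|K_h(\cdot-y)-K_h\|$ is bounded and tends to zero as $y\to0$, so (1) implies $\mathbf E\|f_{n,h}-f^*_{n,h}\|\to0$. By the law of large numbers and Scheffé's lemma, $\mathbf E\|f^*_{n,h}-K_h*f\|\to0$. Theorem 2 now bounds the limit superior by $\|K_h*f-f\|+2c/\sqrt k$. Let $j\to\infty$. $\square$

Minimax rates for pointwise estimation of Hölder densities under Wasserstein contamination were obtained by Chao and Dobriban (2023) and Dobriban (2025), with a bandwidth that depends on the smoothness and on the size of the contamination. The estimate of Theorem 2 uses neither quantity.

**Corollary 2.** *Assume that $f$ vanishes outside $[0,1]^d$ and that $\|f(\cdot+y)-f\|\le L|y|^\beta$ for all $y$, where $0<\beta\le1$. Then, with $C$ depending only on $L$ and $d$,*

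$$\mathbf E\|f_n-f\|\le C\Big(n^{-\beta/(2\beta+d)}+\delta_n^{\beta/(\beta+1)}\Big)+\frac c{\sqrt k}.$$

**Proof.** For $h=2^{-j}$ we have

$$\|\Pi_jf-f\|\le h^{-d}\int_{[-h,h]^d}\|f(\cdot+y)-f\|\,dy\le2^dL(dh)^\beta.$$

At most $(2/h)^d$ cubes have positive probability, so the Cauchy-Schwarz inequality gives $\mathbf E\|g^*_{n,j}-\Pi_jf\|\le\sqrt{(2/h)^d/n}$. Put $h^*=\max\{n^{-1/(2\beta+d)},\delta_n^{1/(\beta+1)}\}\in[1/n,1]$ and use (6) with $h^*\le2^{-j}<2h^*$. $\square$

## 4 Proofs

### 4.1 Proof of Theorem 1

The main step is Lemma 3. It separates the terms of a martingale by test functions whose absolute values sum to at most one. The means of such functions can be estimated simultaneously at rate $1/\sqrt k$, however many there are.

For $A,B\ge0$ let $\psi(A,B)=AB/(A+B)$, with $0/0=0$ here and below. For nonnegative integrable functions $M$ and $g$ define

$$\Phi(M,g)=\iint\psi\big(M(x)g(y),\,M(y)g(x)\big)\,\lambda(dx)\,\lambda(dy)\in[0,\infty).$$

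This functional grows at a bounded rate in $M$, and it drops when $g$ makes a martingale step.

**Lemma 1.** *Let $M,N,g,g'$ be nonnegative and integrable.*

*(a) If $M\le N$, then $\Phi(N,g)\le\Phi(M,g)+2\|g\|\,\|N-M\|$.*

*(b) If $M$ is $\mathcal F_j$-measurable and $g=\Pi_jg'$, then for every $t\ge0$*

$$\Phi(M,g)-\Phi(M,g')\ge\frac t{32}\Big(\int_{\{M\ge tg\}}|g'-g|\,d\lambda\Big)^2.$$

**Proof.** For $p\in[0,1]$ we have the identity

$$(1-p)^2A+p^2B=\psi(A,B)+\frac{((1-p)A-pB)^2}{A+B}.\tag{7}$$

So $\psi(A,B)$ is the minimum over $p$ of the left-hand side, attained at $p=A/(A+B)$. Hence increasing the arguments raises $\psi$ by at most the sum of the two increments. This gives (a).

For (b), set

$$A=M(x)g(y),\quad B=M(y)g(x),\quad A'=M(x)g'(y),\quad B'=M(y)g'(x),$$

and $p=A/(A+B)$. Since $p$ is $\mathcal F_j\otimes\mathcal F_j$-measurable, Fubini's theorem yields

$$\iint\big((1-p)^2A'+p^2B'\big)=\iint\big((1-p)^2A+p^2B\big)=\Phi(M,g).$$

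By (7) applied to $A',B'$,

$$\Phi(M,g)-\Phi(M,g')=\iint\frac{((1-p)A'-pB')^2}{A'+B'}.\tag{8}$$

This settles the case $t=0$. For $t>0$ put $\theta=M/g$ on $\{g>0\}$, and for $l=0,1,\dots$ let

$$C_l=\{g>0,\ 2^lt\le\theta<2^{l+1}t\}\in\mathcal F_j,\qquad q_l=\int_{C_l}g=\int_{C_l}g',\qquad\tau_l=\int_{C_l}|g'-g|.$$

On $C_l\times C_l$ we have

$$(1-p)A'-pB'=\frac{\theta(x)\theta(y)}{\theta(x)+\theta(y)}\,\big(g(x)g'(y)-g(y)g'(x)\big).$$

The first factor is at least $2^{l-1}t$. The integral of the second factor over $x\in C_l$ is $q_l(g'(y)-g(y))$. Therefore

$$\iint_{C_l\times C_l}|(1-p)A'-pB'|\ge2^{l-1}t\,q_l\tau_l,\qquad\text{while}\qquad\iint_{C_l\times C_l}(A'+B')\le2^{l+2}t\,q_l^2.$$

By the Cauchy-Schwarz inequality, $C_l\times C_l$ contributes at least $2^lt\tau_l^2/16$ to (8). This also holds if $q_l=0$, since then $\tau_l=0$. Finally,

$$\sum_l2^l\tau_l^2\ge\frac12\Big(\sum_l\tau_l\Big)^2,$$

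and $\sum_l\tau_l=\int_{\{M\ge tg\}}|g'-g|$ because $g'=0$ almost everywhere on $\{g=0\}$. $\square$

**Lemma 2.** *Let $u_0,\dots,u_m$ be a martingale and let $\epsilon>0$. There are $S\ge0$ and integers*

$$-1=a_0<0=b_0\le a_1<b_1\le\dots\le a_S<b_S<b_{S+1}=m+1$$

*such that the windows $W_s=\{j:a_s<j<b_{s+1}\}$, $0\le s\le S$, and the sets of pairs $Q_s=\{(i,j):0\le i\le a_s,\ b_s\le j<b_{s+1}\}$, $1\le s\le S$, have the following properties.*

*(a) $\|u_{b_s}-u_{a_s}\|\ge\epsilon$ for $1\le s\le S$.*

*(b) No index lies in more than two windows, and $\|u_i-u_j\|<2\epsilon$ if $i$ and $j$ share a window.*

*(c) If $i<j$ share no window, then $(i,j)\in Q_s$ for some $s$, and $\|u_i-u_j\|\ge\epsilon/2$.*

**Proof.** Given $b_{s-1}$, let $b_s\le m$ be the smallest index for which some $a$ with $b_{s-1}\le a<b_s$ satisfies $\|u_{b_s}-u_a\|\ge\epsilon$. Let $a_s$ be the largest such $a$. Stop when there is no such index. Then (a) holds.

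The maximality of $a_s$ and the minimality of $b_{s+1}$ (or the stopping rule, if $s=S$) give $\|u_j-u_{b_s}\|<\epsilon$ for $j\in W_s$. Together with $b_{s+1}\le a_{s+2}$, this proves (b).

For (c), choose $s$ with $b_s\le j<b_{s+1}$. Then $j\in W_s$, so $i\le a_s$. Hence $s\ge1$ and $(i,j)\in Q_s$. For every pair in $Q_s$,

$$(\Pi_{b_s}-\Pi_{a_s})(u_j-u_i)=u_{b_s}-u_{a_s},\tag{9}$$

and so $\epsilon\le2\|u_j-u_i\|$. $\square$

**Lemma 3.** *Let $u_0,\dots,u_m$ be a martingale with $\|u_m\|\le1$, and let $0<\epsilon\le1$. There is a finite family $\mathcal T$ of measurable functions with $\sum_{\phi\in\mathcal T}|\phi|\le1$ pointwise such that, whenever $\|u_i-u_j\|\ge2\epsilon$, some $\phi\in\mathcal T$ satisfies*

$$\Big|\int\phi\,(u_j-u_i)\,d\lambda\Big|\ge2^{-13}\epsilon^3.$$

**Proof.** Apply Lemma 2. If $S=0$ there is nothing to prove. Otherwise, by (b) and (c), it suffices to find $\phi_1,\dots,\phi_S$ with $\sum_s|\phi_s|\le1$ and

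$$\int\phi_s(u_j-u_i)\,d\lambda\ge2^{-13}\epsilon^3\qquad\text{for all }s\text{ and all }(i,j)\in Q_s.\tag{10}$$

*Step 1: duality.* The passage from a lower bound for weighted maxima to disjointness goes back to Dor (1975). For a probability vector $(\pi_{ij})$ on the disjoint union of the $Q_s$, put

$$w_s=\sum_{(i,j)\in Q_s}\pi_{ij}(u_j-u_i),\qquad\kappa=\int\max_s|w_s|\,d\lambda.$$

The admissible tuples $(\phi_s)$ form a convex weak\*-compact set. Hence the vectors of left-hand sides of (10) form a convex compact subset of a finite-dimensional space. The maximum of their $\pi$-average is $\max_{(\phi_s)}\sum_s\int\phi_sw_s=\kappa$. By the minimax theorem it suffices to show $\kappa\ge2^{-13}\epsilon^3$ for every $\pi$.

Fix $\pi$ and set

$$\alpha_s=\sum_{(i,j)\in Q_s}\pi_{ij},\qquad v_s=u_{b_s}-u_{a_s},\qquad M_s=\max_{l\le s}|w_l|,\qquad N_s=M_{s-2},$$

with $M_{-1}=M_0=0$. For $l\le s-2$ we have $b_{l+1}\le a_s$, so $N_s$ is $\mathcal F_{a_s}$-measurable.

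Let $g_j^\pm=\Pi_j\max\{\pm u_m,0\}$. These are nonnegative martingales with $u_j=g_j^+-g_j^-$ and $\|g_j^+\|+\|g_j^-\|\le1$. Finally, define

$$t_s=\frac{\alpha_s\epsilon}4,\qquad G_s=\big\{N_s\ge t_s(g^+_{a_s}+g^-_{a_s})\big\},\qquad z_s=\int_{G_s}|v_s|\,d\lambda.$$

*Step 2: a lower bound for the $z_s$.* By (9), $\alpha_sv_s=(\Pi_{b_s}-\Pi_{a_s})w_s$. Since $|w_s|\le M_s$,

$$\alpha_s|v_s|\le2N_s+(\Pi_{a_s}+\Pi_{b_s})(M_s-N_s).$$

Integrating over the complement of $G_s$ and using $\|v_s\|\ge\epsilon$, we get

$$\alpha_s(\epsilon-z_s)\le2t_s+2\|M_s-M_{s-2}\|.$$

We have $\sum_s\alpha_s=1$ and $\sum_s\|M_s-M_{s-2}\|\le2\kappa$. Summation therefore gives

$$\sum_s\alpha_sz_s\ge\frac\epsilon2-4\kappa.\tag{11}$$

*Step 3: an upper bound for the $z_s$.* Write $\Psi(N,j)=\Phi(N,g_j^+)+\Phi(N,g_j^-)$ and $z_s^\pm=\int_{G_s}|g^\pm_{b_s}-g^\pm_{a_s}|$. Then $z_s\le z_s^++z_s^-$ and $G_s\subseteq\{N_s\ge t_sg^\pm_{a_s}\}$. Lemma 1(b) yields

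$$\Psi(N_s,a_s)-\Psi(N_s,b_s)\ge\frac{t_s}{32}\big((z_s^+)^2+(z_s^-)^2\big)\ge\frac{\epsilon}{256}\,\alpha_sz_s^2.$$

For $s<S$, Lemma 1(a) followed by Lemma 1(b) with $t=0$ yields

$$\Psi(N_{s+1},a_{s+1})\le\Psi(N_s,a_{s+1})+2\|N_{s+1}-N_s\|\le\Psi(N_s,b_s)+2\|N_{s+1}-N_s\|.$$

Now $\Psi(N_1,a_1)=0$, $\Psi\ge0$ and $\sum_{s<S}\|N_{s+1}-N_s\|\le\kappa$. Adding up the last two displays, we obtain

$$\frac\epsilon{256}\sum_s\alpha_sz_s^2\le2\kappa.\tag{12}$$

If $\kappa>\epsilon/16$ we are done. Otherwise (11) and Jensen's inequality give $\sum_s\alpha_sz_s^2\ge\epsilon^2/16$, and (12) gives $\kappa\ge2^{-13}\epsilon^3$. $\square$

We also need a deviation bound. Let $Y_1,\dots,Y_q$ be independent and identically distributed. For a finite family of functions with $|\phi|\le1$ and $\sum_\phi|\phi|\le2$, put

$$V=\max_\phi\Big|\frac1q\sum_{l=1}^q\phi(Y_l)-\mathbf E\phi(Y_1)\Big|,$$

with $V=0$ for the empty family. Then $\mathbf EV^2\le q^{-1}\sum_\phi\mathbf E\phi(Y_1)^2\le2/q$, and changing one $Y_l$ changes $V$ by at most $2/q$. By the inequality of McDiarmid (1989), $V$ exceeds $\sqrt{2/q}+\sqrt{2x/q}$ with probability at most $e^{-x}$. This threshold is at most $2\sqrt{(1+x)/q}$, so

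$$\mathbf P\{V>y\}\le\exp(1-qy^2/4)\qquad(y\ge0).\tag{13}$$

**Pairwise tests.** The *scale* of a pair $\{i,j\}$ with $\rho(g_i,g_j)>0$ is the number $r\in\{2^l:l\in\mathbb Z\}$ with $r\le\rho(g_i,g_j)<2r$. We define a data-dependent relation "$j$ beats $i$" such that of any two indices at least one beats the other. If $\rho(g_i,g_j)=0$, which includes $i=j$, or if the scale is less than $k^{-1/2}$, each beats the other. For the remaining pairs we will ensure the following.

> (∗) For every $f$, every $i$ and every scale $r\ge k^{-1/2}$ there is a random variable $V_{i,r}$ with $\mathbf P\{V_{i,r}>y\}\le\exp(1-ky^2/4)$ for all $y\ge0$, such that
> $$2^{-23}r\le\rho(g_i,f)+V_{i,r}$$
> whenever $i$ is beaten in a pair of scale $r$.

*The $L_1$ distance.* Fix $r$ and apply Lemma 2 to $(g_j)$ with $\epsilon=4r$. For each window $W$, the functions $(g_j-g_{\min W})/(8r)$, $j\in W$, form a martingale with norms at most one. Let $\mathcal T_W$ be the family that Lemma 3 provides for this martingale with $\epsilon=1/16$.

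By Lemma 2(c), each pair $\{i,j\}$ of scale $r$ shares a window $W$. Some $\phi\in\mathcal T_W$ then satisfies

$$\Big|\int\phi\,(g_j-g_i)\Big|\ge8r\cdot2^{-25}=2^{-22}r.$$

Fix one such $W$ and $\phi$ for the pair, and put $\bar\phi=k^{-1}\sum_l\phi(Z_l)$. We say that $j$ beats $i$ if $|\int\phi g_j-\bar\phi|\le|\int\phi g_i-\bar\phi|$. In that case

$$2^{-23}r\le\Big|\int\phi g_i-\bar\phi\Big|\le\|g_i-f\|+\Big|\int\phi f-\bar\phi\Big|.$$

Let $V_{i,r}$ be the maximum of the last term over all $\phi\in\mathcal T_W$ and the at most two windows $W$ containing $i$. Then (13) proves (∗).

*The Hellinger distance.* Here $k^{-1/2}\le r\le1$, so $\ell=r^{-2}$ is an integer not exceeding $k$. The product densities $g_j^{\otimes\ell}$ form a martingale on $\mathcal X^\ell$ with respect to the product $\sigma$-fields. We use the standard relations

$$H(f,g)^2\le\|f-g\|\le2H(f,g),\qquad H(f^{\otimes\ell},g^{\otimes\ell})^2=2-2\Big(1-\frac{H(f,g)^2}2\Big)^\ell\le\ell H(f,g)^2.$$

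For a pair of scale $r$ they give $\|g_i^{\otimes\ell}-g_j^{\otimes\ell}\|\ge2-2e^{-1/2}>1/2$. Lemma 3 with $\epsilon=1/4$ provides a single family $\mathcal T$ on $\mathcal X^\ell$ that contains, for each such pair, a function $\phi$ with $|\int\phi\,(g_j^{\otimes\ell}-g_i^{\otimes\ell})|\ge2^{-19}$.

Form $q=\lfloor k/\ell\rfloor\ge kr^2/2$ disjoint blocks of $\ell$ observations. Compare $i$ and $j$ as before, using the product densities and the mean of $\phi$ over the blocks. Let $V$ be the maximal deviation in (13) for $\mathcal T$ and these blocks. If $j$ beats $i$, then

$$2^{-20}\le\|g_i^{\otimes\ell}-f^{\otimes\ell}\|+V\le\frac{2H(g_i,f)}r+V.$$

So (∗) holds with $V_{i,r}=rV/2$, because $\mathbf P\{rV/2>y\}\le\exp(1-qy^2/r^2)\le\exp(1-ky^2/2)$.

**Selection.** We combine the tests as in Birgé (2006). Let

$$D(i)=\max\{\rho(g_i,g_j):j\text{ beats }i\},$$

and let $J$ be the smallest minimizer of $D$. This rule does not depend on $f$. Let $i^*$ attain $\rho^*=\min_j\rho(g_j,f)$. One of $J$ and $i^*$ beats the other, so

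$$\rho(g_J,g_{i^*})\le\max\{D(J),D(i^*)\}=D(i^*).$$

Given $x\ge0$, put $y=2\sqrt{(2+x)/k}$, and let $r_0$ be the smallest integer power of two exceeding $2^{23}(\rho^*+y)$. Note that $r_0\ge k^{-1/2}$. If $D(i^*)\ge r_0$, then $i^*$ is beaten in a pair of scale $2^lr_0$ for some $l\ge0$, and (∗) gives $V_{i^*,2^lr_0}>2^ly$. Consequently,

$$\mathbf P\{D(i^*)\ge r_0\}\le\sum_{l\ge0}\exp\big(1-4^l(2+x)\big)\le e^{-x}.$$

Outside this event,

$$\rho(g_J,f)\le\rho^*+2^{24}(\rho^*+y)\le2^{25}\Big(\rho^*+\sqrt{\frac{2+x}k}\Big).$$

This implies (5). It also shows that $\rho(g_J,f)$ is stochastically dominated by the right-hand side with $x$ replaced by a standard exponential variable. Jensen's inequality gives $\mathbf E\rho(g_J,f)\le2^{25}(\rho^*+\sqrt{3/k})$, and (4) follows. $\square$

### 4.2 Proof of Theorem 2

After translation by $-U$, the martingale $(g_{n,j})_j$ is determined by the cell counts at level $n$, for which there are countably many possibilities. We fix one rule from Theorem 1 for each of them, which makes $f_n$ measurable. Applying (4) conditionally on $U$ and the inexact data, we get

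$$\mathbf E\|f_n-f\|\le c\min_{0\le j\le n}\mathbf E\|g_{n,j}-f\|+\frac c{\sqrt k}.$$

Since the grid is uniformly shifted, any fixed $x,y\in\mathbb R^d$ satisfy

$$\mathbf P\{A_j(x)\ne A_j(y)\}\le\min\{1,2^j|x-y|\}\le2^j\min\{1,|x-y|\}.\tag{14}$$

Furthermore,

$$\|g_{n,j}-g^*_{n,j}\|\le\frac2n\,\#\{i:A_j(X_i)\ne A_j(\bar X_{i,n})\}.\tag{15}$$

Hence $\mathbf E\|g_{n,j}-g_{n,j}^*\|\le2^{j+1}\delta_n$, which proves (6).

For fixed $j$ and $U$, the strong law of large numbers and Scheffé's lemma give $\|g^*_{n,j}-\Pi_jf\|\to0$ almost surely. So (1) and (6) imply, for every $j$,

$$\limsup_{n\to\infty}\mathbf E\|f_n-f\|\le c\,\mathbf E\|\Pi_jf-f\|+\frac c{\sqrt k}.$$

For every value of $U$, the norm $\|\Pi_jf-f\|$ is at most 2 and tends to zero as $j\to\infty$. Dominated convergence finishes the proof. $\square$

### 4.3 Proof of Theorem 3

We start with a variant of the diagonal argument behind Theorem 3 of Bott, Devroye and Kohler (2013). For a measurable map $T$, let $L_n(f,T)$ be the expected $L_1$ error when the density is $f$ and $\bar X_{i,n}=T(X_i)$. Fix $\eta\in(0,1)$. We claim that for every $f$ there is $\gamma(f)>0$ such that

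$$L_n(f,T)\le R^*+\eta\quad\text{whenever}\quad n\ge1/\gamma(f)\ \text{ and }\ \sup_x|T(x)-x|\le\gamma(f).\tag{16}$$

Otherwise there are $n_1<n_2<\dots$ and maps $T_l$, moving points by at most $1/l$, with $L_{n_l}(f,T_l)>R^*+\eta$. Use $T_l$ at sample size $n_l$ and the identity at all other sample sizes. These errors are uniformly small, which contradicts the definition of $R^*$.

We describe the constructions for $d=1$. For $d>1$, append independent uniform coordinates and leave them unchanged.

*The case $k\ge1$.* Let $f=1_{[0,1)}$ and $\epsilon=1/(2\sqrt k)$. Divide $[0,1)$ into equal intervals of length at most $\gamma(f)$. Let $\tilde f$ equal $1+\epsilon$ on the left half and $1-\epsilon$ on the right half of each interval. Let $T$ be the quantile function of $\tilde f$ on $(0,1)$ and the identity elsewhere. Then $T$ maps each interval into itself.

Let $P$ and $\tilde P$ be the distributions of all observations under $(f,T)$ and $(\tilde f,\mathrm{id})$. For large $n$, (16) and the triangle inequality give Le Cam's two-point bound

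$$2(R^*+\eta)\ge L_n(f,T)+L_n(\tilde f,\mathrm{id})\ge\|f-\tilde f\|\int\min\{dP,d\tilde P\}.\tag{17}$$

In both models the inexact data are independent with density $\tilde f$. The integral in (17) therefore equals $1-\frac12\|f^{\otimes k}-\tilde f^{\otimes k}\|$. This is at least $2/3$, since by the Cauchy-Schwarz inequality

$$\|f^{\otimes k}-\tilde f^{\otimes k}\|^2\le(1+\epsilon^2)^k-1\le e^{1/4}-1<\frac49.$$

As $\|f-\tilde f\|=\epsilon$ and $\eta$ is arbitrary, $R^*\ge\epsilon/3=1/(6\sqrt k)$.

*The case $k=0$.* Fix $N\ge1$ and let $B_1=[0,1)$. Given a finite union of intervals $B_l$, let $f^{(l)}$ be the uniform density on it. Cut $B_l$ into finitely many intervals of length at most $\min_{s\le l}\gamma(f^{(s)})/N$. Let $T_l$ map each of them affinely onto its leftmost part of relative length $\eta$, and let it fix all points outside $B_l$. Put $B_{l+1}=T_l(B_l)\subseteq B_l$.

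For $l\le N$, the map $T_N\circ\dots\circ T_l$ moves points by at most $\gamma(f^{(l)})$ and transforms $f^{(l)}$ into $f^{(N+1)}$. Let the data be independent with density $f^{(N+1)}$, and let $n$ be large. By (16) and Scheffé's identity,

$$R^*+\eta\ge\mathbf E\|f_n-f^{(l)}\|\ge2\Big(1-\eta-\mathbf E\int_{B_l\setminus B_{l+1}}f_n\Big)\qquad(l=1,\dots,N).$$

The sets $B_l\setminus B_{l+1}$ are disjoint and $f_n$ is a density. Averaging over $l$ gives $R^*+\eta\ge2(1-\eta-1/N)$. Let $\eta\to0$ and $N\to\infty$. $\square$

### 4.4 Proof of Theorem 4

Write $\xi_i=\min\{1,|X_i-\bar X_{i,n}|\}$, and let $I_0$ be one more independent uniform index. By exchangeability,

$$\mathbf E\Big\{\frac1n\#\{i:\xi_i>\Delta_n\}\Big\}=\mathbf P\Big\{\xi_{I_0}>\max_{1\le l\le k}\xi_{I_l}\Big\}\le\frac1{k+1}.$$

The index $J'$ does not depend on $U$. Condition on everything except $U$. By (14), a pair $X_i,\bar X_{i,n}$ with $\xi_i\le\Delta_n$ is separated at level $J'$ with probability at most $2^{J'}\Delta_n\le\sqrt{\Delta_n}$. Since $\mathbf E\Delta_n\le k\delta_n$, (15) gives

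$$\mathbf E\|g_{n,J'}-g^*_{n,J'}\|\le\frac2{k+1}+2\sqrt{k\delta_n}.$$

Because $g^*_{n,J'}=\Pi_{J'}g^*_{n,m_n}$, we also have

$$\|g^*_{n,J'}-f\|\le\|g^*_{n,m_n}-f\|+\|\Pi_{J'}f-f\|.$$

A cubic histogram of exact data with bin width $h_n$ is $L_1$-consistent for every density if $h_n\to0$ and $nh_n^d\to\infty$ (cf. Chapter 3 in Devroye and Györfi (1985)). Applied for each value of $U$ with $h_n=2^{-m_n}$, this shows that the first term tends to zero in expectation. So does the second, since $\Delta_n\to0$ and hence $J'\to\infty$ in probability. The upper bound follows.

For the lower bound, note that the proofs of (16) and (17) apply unchanged to the present observations. Take $f=1_{[0,1)}$ and $p=1/(k+1)\le1/2$, and divide $[0,1)$ into equal intervals of length at most $\gamma(f)$. In each interval, let $T$ translate the rightmost part of relative length $p$ onto the leftmost such part. Let $T$ fix all other points. The density $\tilde f$ of $T(X_1)$ satisfies $\|f-\tilde f\|=2p$.

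Compare the models $(f,T)$ and $(\tilde f,\mathrm{id})$ conditionally on $I_1,\dots,I_k$. In both, the observations belonging to different $i$ are independent. If $i$ is not selected, $\bar X_{i,n}$ has density $\tilde f$ in both models. If $i$ is selected, both distributions of $(X_i,\bar X_{i,n})$ dominate the image under $x\mapsto(x,x)$ of the Lebesgue measure on $\{x\in[0,1):T(x)=x\}$, which has mass $1-p$. At most $k$ indices are selected, so

$$\int\min\{dP,d\tilde P\}\ge(1-p)^k\ge\frac1e.$$

Now (17) gives $R^*+\eta\ge p/e$ for every $\eta\in(0,1)$, which is the assertion. $\square$

## References

[1] Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **42**, pp. 273–325.

[2] Bott, A.-K., Devroye, L. and Kohler, M. (2013). Estimation of a distribution from data with small measurement errors. *Electronic Journal of Statistics*, **7**, pp. 2457–2476.

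[3] Carroll, R. J., Ruppert, D., Stefanski, L. A. and Crainiceanu, C. M. (2006). *Measurement Error in Nonlinear Models*, 2nd ed. Chapman and Hall/CRC, Boca Raton.

[4] Chao, P. and Dobriban, E. (2023). Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.

[5] Devroye, L. and Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View*. Wiley, New York.

[6] Devroye, L. and Lugosi, G. (1997). Nonasymptotic universal smoothing factors, kernel complexity and Yatracos classes. *Annals of Statistics*, **25**, pp. 2626–2637.

[7] Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer, New York.

[8] Dobriban, E. (2025). Solving a research problem in mathematical statistics with AI assistance. arXiv:2511.18828.

[9] Dor, L. E. (1975). On projections in $L_1$. *Annals of Mathematics*, **102**, pp. 463–474.

[10] Farahi, A. and Vashistha, R. (2026). Don't match the noise: distribution matching under unknown measurement error with an audit sample. arXiv:2611.14749.

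[11] Felber, T., Kohler, M. and Krzyżak, A. (2015). Adaptive density estimation from data with small measurement errors. *IEEE Transactions on Information Theory*, **61**, pp. 3446–3456.

[12] Latała, R. (2014). $L_1$-norm of combinations of products of independent random variables. *Israel Journal of Mathematics*, **203**, pp. 295–308.

[13] Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, **1**, pp. 38–53.

[14] McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics 1989*, pp. 148–188. Cambridge University Press, Cambridge.

[15] Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, **13**, pp. 768–774.
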